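# Optimal Privacy in Decentralized Optimization via Decomposition over Intersecting Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a graph minimize a sum of private, smooth, strongly convex functions. Zhang, Gao and Wang used function decomposition to keep an adversary from determining an agent's gradient away from the optimal solution. We determine how far this guarantee can be strengthened. The leakage of an agent is the largest total variation distance by which the adversary's view can change when the agent's function changes and the optimal solution does not. For every graph, we characterize the leakage values that exactly convergent algorithms can approach, simultaneously for all agents, coalitions and wiretap patterns. The answer is described by random intersecting families of agents. A linearly convergent decomposition algorithm approaches every such value. The matching lower bound holds for all algorithms, and also at finite accuracy.

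## I. Introduction

We study privacy when $N\ge2$ agents, joined by a communication graph, together solve
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x). \tag{1}$$
Only agent $i$ knows $f_i$. In regression, localization and rendezvous problems, the gradient of $f_i$ encodes that agent's data. We write $x^*$ for the optimal solution.

Zhang, Gao and Wang [1] split each $f_i$ into a part that interacts with the network and a part that stays hidden. Their Theorem 1 states that a curious agent cannot determine $\nabla f_j$ at any point other than $x^*$. They extend this to eavesdroppers and coalitions. The proof compares the numbers of equations and unknowns, so it does not bound how much the adversary learns.

Differential privacy gives quantitative bounds, at the cost of accuracy [2], [3] or under a restricted adjacency relation [4]. Correlated masks and randomized dynamics retain accuracy and protect an agent that has honest neighbors [5]–[8]. The closest statistical guarantee is that of Gupta, Gade, Chopra and Vaidya [6]. It compares instances in which the honest agents' functions have the same sum. They name disclosure of nothing but $x^*$ as the ideal, and relax it because it is hard to guarantee. Recent leakage bounds for maxima and medians assume that all messages are public [9].

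Secure multiparty computation supplies general tools. Every finite function can be computed privately on a complete network if no two possible coalitions cover all parties [10]–[12]. Incomplete networks are treated in [13]–[17], and [17] quantifies the information lost to a single curious party. When two coalitions cover all parties, many functions cannot be computed with negligible privacy error [18]–[21]. These results do not give the optimal error for (1), or the trade-off between errors against different coalitions.

*Contributions:* We determine this trade-off on every graph. Deleting the curious agents and the tapped links splits the network into honest groups. We show that any pairwise intersecting collection of groups can be protected at once, so that only $x^*$ is disclosed about their functions (Theorem 1). The same algorithm retains the conclusion of [1], and a guarantee of the type in [6], for all other agents. Conversely, no algorithm does better than choosing such a collection at random (Theorem 2).

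The optimal worst-case leakage is therefore $1-1/\chi_f$ for an explicit fractional chromatic number $\chi_f$. Against one curious agent, it is $0$ on a 2-connected graph and $1-1/p$ on a graph with $p\ge2$ end blocks. Against $t\ge N/2$ colluders on a complete graph, it is $t/N$.

The building blocks in Sec. II-B and II-C are known. To our knowledge, the lower bound and the resulting characterization are new.

*Organization:* Sec. II gives the model and the building blocks, and Sec. III the algorithm. Sec. IV treats privacy and Sec. V convergence. Sec. VI evaluates the bounds, and Sec. VII concludes. The Appendix proves the lower bound.

## II. Background

### A. Attack Model

The graph $G=(V,E)$ is connected and undirected, with $V=\{1,\dots,N\}$. The neighbors of $i$ form the set $\mathcal N_i$. Logarithms are natural, and TV denotes total variation distance.

Fix $0<m<L$ and $R>0$, and put $\kappa=L/m$. Let $\mathcal F$ be the class of $m$-strongly convex functions with $L$-Lipschitz gradient. An *instance* is a tuple $f\in\mathcal F^N$ with $\|x^*\|_\infty\le R$. The agents know $G$, $m$, $L$ and $R$.

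An *algorithm* runs in synchronous rounds. Each message or estimate of an agent is a measurable function of its objective, its private coins, the public coins, and the messages it has received. All these coins are independent. Messages may take values in any standard Borel space.

An algorithm is *$(\varepsilon,\eta)$-accurate* if, on every instance, the estimates of agent 1 satisfy
$$\limsup_{k\to\infty}\ \Pr(\|x_1^k-x^*\|>\varepsilon)\le\eta .$$
It is *exact* if it is $(\varepsilon,0)$-accurate for all $\varepsilon>0$.

An *adversary* $\mathcal A=(A,T)$ consists of a set $A\subsetneq V$ of colluding honest-but-curious agents and a set $T\subseteq E$ of tapped links. It is fixed before the run and has unlimited computing power. Its *view* consists of the public coins, the functions and coins of the agents in $A$, and all messages ever sent on links that are tapped or incident to $A$. The two attackers of [1] are $(\{i\},\emptyset)$ and $(\emptyset,E)$.

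The *honest groups* of $\mathcal A$ are the connected components left after deleting $A$ and $T$. For $j\notin A$, let $C_j(\mathcal A)$ be the group containing $j$. The *leakage* of $j$ is
$$\delta_j(\mathcal A)=\sup\ \mathrm{TV}\big(\mathrm{View}_{\mathcal A}(f),\mathrm{View}_{\mathcal A}(\tilde f)\big), \tag{2}$$
taken over instances that differ only at agent $j$ and have the same optimal solution. The latter condition says that $\nabla\tilde f_j(x^*)=\nabla f_j(x^*)$. Small leakage is thus the statistical form of the claim in [1, Theorem 1].

Given an honest group $C$, call a link *inner* if it is untapped and has both ends in $C$. The *outside view* of $C$ consists of the public coins, the functions and coins of all agents outside $C$, and the messages on all non-inner links. It determines the adversary's view.

### B. Additive Decomposition

We use zero-sum masking as in [5], [6], over a finite abelian group. Suppose agent $i$ holds an element $s_i$. For each link $\{i,j\}$ with $i<j$, agent $i$ sends a fresh uniform element $s^\beta_{i,j}$ to $j$, who sets $s^\beta_{j,i}=-s^\beta_{i,j}$. Define $s_i^\alpha$ by
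$$s_i=s_i^\alpha+\sum_{j\in\mathcal N_i}s^\beta_{i,j}. \tag{3}$$
Then $\sum_i s_i^\alpha=\sum_i s_i$.

**Lemma 1.** *Let $C$ be an honest group. Given the $\beta$-parts on all non-inner links, $(s_i^\alpha)_{i\in C}$ is uniform among the tuples with sum*
$$\sum_{i\in C}s_i-\sum_{i\in C}\ \sum_{j\in\mathcal N_i\setminus C}s^\beta_{i,j}.$$

*Proof.* The inner links connect $C$. Hence the map from their $\beta$-parts to their contributions in (3) is a homomorphism onto the zero-sum tuples indexed by $C$. It carries the uniform law to the uniform law. ∎

This gives a way to *transfer* a bit from $i$ to any other agent $j$, in the spirit of [13]. Apply (3) over $\mathbb F_2$, with the bit at $i$ and zero elsewhere. All agents except $j$ announce their $\alpha$-parts by flooding, and $j$ adds them to its own. If $i,j\in C$, Lemma 1 shows that the law of the outside view does not depend on the bit.

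### C. Evaluating a Circuit on an Intersecting Family

An *intersecting family* $\mathcal B$ is a nonempty collection of nonempty subsets of $V$, any two of which meet. The following is Maurer's protocol [12], with transfers in place of private channels.

Each wire value $b$ of a Boolean circuit is stored as $b=\sum_{B\in\mathcal B}b_B$ over $\mathbb F_2$. Every member of $B$ knows the share $b_B$. An agent *deals* a bit by choosing uniform shares with the right sum and transferring each $b_B$ to the members of $B$.

- Inputs are dealt by their owners. Constants have fixed public shares.
- Addition is done share by share.
- To multiply $b$ and $b'$, assign each term $b_Bb'_{B'}$ to a fixed agent in $B\cap B'$. Each agent deals the sum of its terms, and the results are added.
- At the end, the shares of the output wires are announced.

**Lemma 2.** *Suppose an honest group $C$ contains some $B_0\in\mathcal B$. Then the outside view of $C$ during the evaluation can be sampled exactly from the output and the inputs of the agents outside $C$.*

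*Proof.* The sampler maintains all shares with index $B\ne B_0$. Agents outside $C$ hold only such shares, so it can run their computations and dealings faithfully.

When an agent in $C$ deals, the shares with $B\neq B_0$ are fresh independent uniform bits, whatever the dealt value. The sampler draws them and runs their transfers. The remaining share travels between members of $C$. Its transfers can be run with the bit zero without changing the law of the outside view.

Finally, the $B_0$-share of each output wire is determined by the output and the other shares. ∎

## III. Privacy-preserving Decentralized Optimization

In each iteration the agents tabulate their gradients near the current estimate and decompose the tables by (3). They then locate $x^*$ precisely without opening the sum of the tables. Only a coarse, randomly shifted cell is published. With high probability this is the cell containing $x^*$, so it reveals nothing else. Hiding approximation error behind a coarser random perturbation is an idea from [22].

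Fix $\gamma\in(0,1)$ and a probability distribution $\pi$ on intersecting families. For $k\ge0$ set
$$r_k=2^{-k}R,\qquad J_k=2\Big\lceil\frac{14n\kappa(k+1)^2}{\gamma}\Big\rceil,\qquad h_k=\frac{r_k}{J_k},$$
$$S_k=\Big\lceil\frac{2Nn(2J_k+1)^n(k+1)^2}{\gamma}\Big\rceil,\qquad \Delta_k=\frac{Lh_k}{S_k}.$$
Let $\nu_k$ be the least power of two exceeding $2NS_k(2\sqrt nJ_k+1)$.

---

**Algorithm I**

**Initial Setup:** Draw $\mathcal B\sim\pi$ publicly and set $x^0=0$.

**Input:** $x^k$. **Output:** $x^{k+1}$.

1. Let $Z_k=x^k+h_k\{-J_k,\dots,J_k\}^n$. For each $z\in Z_k$, agent $i$ computes
$$v_i(z)=\lfloor\nabla f_i(z)/\Delta_k\rfloor+e_i(z).$$
The floor is taken coordinatewise, and $e_i(z)$ is fresh private noise, uniform on $\{0,\dots,S_k-1\}^n$.
2. The agents apply (3) to the tables $v_i$ modulo $\nu_k$, obtaining $v_i^\alpha$.
3. A public shift $\omega^k$ is drawn uniformly from $\{0,\dots,J_k/2-1\}^n$. Partition $\mathbb R^n$ into a grid of half-open cubic cells of side $r_k/2$, with a corner at $x^k+h_k\omega^k$.
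4. The agents evaluate the following circuit on $\mathcal B$, with inputs $v_i^\alpha$. It forms $v=\sum_i v_i^\alpha$ modulo $\nu_k$, with entries in $[-\nu_k/2,\nu_k/2)$. It finds the lexicographically first $\hat x^k\in Z_k$ minimizing $\|v(z)\|$. It outputs only the index of the cell containing $\hat x^k$.
5. Every agent sets $x^{k+1}$ to the center of that cell.

---

All messages are finite bit strings. Agent 1 can draw and announce the public coins.

## IV. Privacy Analysis

For $C\subseteq V$ define
$$u_\pi(C)=\Pr_{\mathcal B\sim\pi}(\text{no member of }\mathcal B\text{ is contained in }C).$$

**Theorem 1.** *Run Algorithm I. Let $\mathcal A$ be any adversary, $C$ one of its honest groups, and $f,\tilde f$ instances that agree outside $C$.*

1. *If $f$ and $\tilde f$ have the same optimal solution, the two views are within TV distance $u_\pi(C)+\gamma$. In particular,*
$$\delta_j(\mathcal A)\le u_\pi(C_j(\mathcal A))+\gamma\quad\text{for all }\mathcal A\text{ and }j\notin A.$$
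2. *If $\sum_{i\in C}f_i=\sum_{i\in C}\tilde f_i$, the two views are within TV distance $\gamma$.*
3. *Suppose $f_j$ has a strong convexity constant above $m$ and a gradient Lipschitz constant below $L$. For every outcome of the coins and every $z\ne x^*$, some $\hat f_j\in\mathcal F$ with $\nabla\hat f_j(z)\ne\nabla f_j(z)$ produces the same messages on all links.*

*Proof.* 1) It suffices to prove the bound $\gamma$ for a fixed $\mathcal B$ with a member inside $C$. Lemma 3 in Sec. V, which does not use this theorem, gives
$$\|\hat x^k-x^*\|_1\le\tfrac52n\kappa h_k .$$

The shift $\omega^k$ is independent of $(x^k,\hat x^k)$. In coordinate $a$, each point of $x_a^k+h_k\mathbb Z$ is a cell boundary with probability $2/J_k$. At most $|\hat x^k_a-x^*_a|/h_k+1$ such points can separate $\hat x^k_a$ from $x_a^*$. So $\hat x^k$ and $x^*$ lie in different cells with probability at most
$$\frac2{J_k}\Big(\frac52n\kappa+n\Big)\le\frac{7n\kappa}{J_k}\le\frac{\gamma}{4(k+1)^2}. \tag{4}$$

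Generate the outside view of step 4 with the sampler of Lemma 2. This does not change the law of the whole outside view, since later iterations depend on earlier ones only through $x^{k+1}$. Now form an ideal process in which the sampler and step 5 receive the cell of $x^*$ instead. By (4), the two processes can be coupled to agree forever except with probability less than $\gamma/2$.

For $i\notin C$, the input $v_i^\alpha$ depends only on $x^k$, $f_i$, that agent's noise and non-inner $\beta$-parts. So the ideal outside view can be generated from $x^*$ and $(f_i)_{i\notin C}$. It has the same law for $f$ and $\tilde f$, and the triangle inequality gives the claim.

2) Suppose the two runs have agreed up to $x^k$. Each entry of $\sum_{i\in C}\lfloor\nabla f_i(z)/\Delta_k\rfloor$ changes by at most $N$ when $f$ is replaced by $\tilde f$. Shifting a uniform variable on $S_k$ consecutive integers by at most $N$ changes its law by at most $N/S_k$. Using the noise of one member of $C$, we can therefore couple the tables $\sum_{i\in C}v_i$ to agree except with probability
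$$Nn(2J_k+1)^n/S_k\le\gamma/(2(k+1)^2).$$

Use the same noise outside $C$. By Lemma 1, all $\alpha$-parts and all non-inner $\beta$-parts can then be coupled to agree. Use the same coins in steps 3 and 4. The failure probabilities sum to less than $\gamma$.

3) By Lemma 3 the finite sets $Z_k$ shrink to $x^*$. So some ball around $z$ excludes $x^*$ and contains no point of $\bigcup_kZ_k$ other than possibly $z$. Take a smooth $\varphi$ supported inside this ball with $\nabla\varphi(z)=(1,0,\dots,0)$.

For small $s>0$, the function $\hat f_j=f_j+s\varphi$ lies in $\mathcal F$ and leaves $x^*$ unchanged. The point $z$ is queried finitely often, and the floor function is right-continuous. Hence for small $s$ every table is unchanged, and so is every message. ∎

**Remark 1.** Part 3 is the conclusion of [1], for every adversary. Part 2 removes the exception at $x^*$ whenever $|C_j(\mathcal A)|\ge2$, because a linear function can be moved from $f_j$ to another member of the group. Part 1 also hides the sum of the group's functions.

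The next theorem shows that the bounds in part 1 are optimal.

**Theorem 2.** *There are $c,c'>0$, depending only on $N$ and $\kappa$, with the following property. For every $(\varepsilon,\eta)$-accurate algorithm there is a distribution $\pi$ on intersecting families such that*
$$\delta_j(\mathcal A)\ge u_\pi(C_j(\mathcal A))-\eta-c'(\varepsilon/R)^c\quad\text{for all }\mathcal A\text{ and }j\notin A.$$
*For every exact algorithm there is a $\pi$ with $\delta_j(\mathcal A)\ge u_\pi(C_j(\mathcal A))$ for all $\mathcal A$ and $j\notin A$.*

*Proof.* See the Appendix. ∎

**Corollary 1.** *Let $\mathcal P$ be a nonempty set of pairs $(j,\mathcal A)$ with $j\notin A$. Form a graph on the corresponding groups $C_j(\mathcal A)$ by joining disjoint groups, and let $\chi_f$ be its fractional chromatic number. Then*
$$\delta^*:=\inf_{\text{exact algorithms}}\ \max_{(j,\mathcal A)\in\mathcal P}\delta_j(\mathcal A)=1-\frac1{\chi_f}.$$

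*Proof.* Algorithm I is exact by Theorem 3 below. So Theorems 1 and 2 give $\delta^*=\min_\pi\max_Cu_\pi(C)$.

The groups containing a member of a given intersecting family form an independent set. Conversely, every nonempty independent set is an intersecting family. Thus $1-\delta^*$ is the largest number such that some random independent set contains each vertex with at least that probability. This number is $1/\chi_f$. ∎

**Remark 2.** A multiplicative allowance does not help. The lower bound for exact algorithms also holds for the parameter $\delta$ of $(\epsilon_0,\delta)$-differential privacy, for any finite $\epsilon_0$ and the pairs of instances in (2). See Step 1 of Appendix D.

## V. Convergence Analysis

**Lemma 3.** *For every outcome of the coins and every $k\ge0$,*
$$\|x^k-x^*\|_\infty\le r_k,\qquad \|\hat x^k-x^*\|\le\tfrac52\sqrt n\,\kappa h_k. \tag{5}$$

*Proof.* The first bound holds for $k=0$. Assume it for $k$, and put $F=\frac1N\sum_if_i$.

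Step 1 gives $\|\Delta_kv_i(z)-\nabla f_i(z)\|_\infty\le Lh_k$. Also $\|\nabla F(z)\|\le2\sqrt nLr_k$ on $Z_k$. So the entries of $\sum_iv_i$ are at most $NS_k(2\sqrt nJ_k+1)<\nu_k/2$ in absolute value. Hence $v=\sum_iv_i$ over the integers, and
$$\|\Delta_kv(z)/N-\nabla F(z)\|\le\sqrt nLh_k. \tag{6}$$

The point of $Z_k$ nearest to $x^*$ has $\|\nabla F\|\le\frac12\sqrt nLh_k$. Applying (6) there and at $\hat x^k$ gives $\|\nabla F(\hat x^k)\|\le\frac52\sqrt nLh_k$. Strong convexity yields the second bound in (5).

Since $J_k\ge28n\kappa$,
$$\|x^{k+1}-x^*\|_\infty\le r_k/4+\tfrac52\sqrt n\,\kappa h_k\le r_{k+1}.$$
This completes the induction. ∎

**Theorem 3.** *In Algorithm I, $\|x^k-x^*\|_\infty\le2^{-k}R$ surely. Iteration $k$ uses $(2J_k+1)^n$ gradient evaluations per agent and at most $|\mathcal B|(2J_k+1)^n\,\mathrm{poly}(N,n,\log J_k)$ transmitted bits.*

*Proof.* The error bound is (5). For each grid point, the circuit performs $O(Nn)$ operations on integers of $O(n\log J_k+\log N)$ bits. Each input bit or gate needs at most $N^2|\mathcal B|$ transfers, and each transfer needs $\mathrm{poly}(N)$ bits. ∎

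**Remark 3.** With the other parameters fixed, accuracy $\varepsilon$ costs a polynomial in $\log(R/\varepsilon)$. The cost is exponential in $n$, however, so an iteration is far more expensive than in [1].

This dependence disappears if the gradients are given by programs. Suppose each agent has a circuit, of publicly bounded size, computing $\lfloor\nabla f_i(z)/\Delta_k\rfloor$ on $Z_k$. The agents input descriptions of these circuits instead of tables. Through a universal circuit, step 4 can evaluate their sum $v(z)$ at any grid point. Starting from $x^k$, it repeats $\lceil\kappa\log J_k\rceil$ times the update
$$z\leftarrow\text{the point of }Z_k\text{ nearest to }z-\Delta_kv(z)/(NL).$$

An exact projected gradient step contracts the distance to $x^*$ by $1-1/\kappa$. By (6), errors and rounding add at most $\frac32\sqrt nh_k$ per step. So the last point satisfies (5). Part 1 of Theorem 1 and the convergence rate then hold with the same proofs. The cost is polynomial in $N$, $n$, $\kappa$, $|\mathcal B|$, $\log J_k$ and the program size. We do not claim parts 2 and 3 for this variant.

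## VI. Examples

### A. Evaluation of the Optimal Leakage

An *end block* of $G$ is a block containing exactly one cut vertex. Its *interior* is the block without that vertex.

**Corollary 2.** *Suppose all honest agents are to be protected.*

1. *Against an eavesdropper on all links, $\delta^*=1-1/N$.*
2. *Against any one curious agent, with $N\ge3$ and no wiretaps, $\delta^*=0$ if $G$ is 2-connected. Otherwise $\delta^*=1-1/p$, where $p$ is the number of end blocks.*
3. *Let $1\le t<N$, and suppose that no set of at most $t$ agents disconnects $G$. Against coalitions of at most $t$ agents without wiretaps, $\delta^*=0$ if $t<N/2$, and $\delta^*=t/N$ otherwise.*

*Proof.* 1) The groups are the $N$ singletons, so $\chi_f=N$.

2) If $G$ is 2-connected, the groups are the sets $V\setminus\{i\}$, and these intersect pairwise.

Otherwise, the $p\ge2$ interiors are pairwise disjoint groups, so $\chi_f\ge p$. Every group contains an interior. Indeed, if $i$ is a cut vertex, each branch of the block tree at $i$ reaches an end block. If it is not, $V\setminus\{i\}$ contains all but at most one interior. Coloring each group by an interior it contains gives $\chi_f\le p$.

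3) The groups are the sets of size at least $N-t$. For $t<N/2$ they intersect pairwise.

For $t\ge N/2$, the Erdős–Ko–Rado theorem [23] says that an intersecting family contains at most a fraction $(N-t)/N$ of the $(N-t)$-subsets of $V$. Averaging over these subsets gives $\delta^*\ge t/N$. The family $\mathcal B=\{\{i\}\}$ with $i$ uniform gives equality. ∎

One can also ask how many colluders it takes to leave no agent protected. Let $t^*$ be the largest $t$ for which some exact algorithm has the following property: against each coalition of at most $t$ agents without wiretaps, some honest agent has leakage below $1/2$.

**Corollary 3.** *If $G$ has treewidth $w$, then $\lfloor w/2\rfloor\le t^*\le w$.*

*Proof.* A bramble is a family of connected vertex sets, any two of which meet or are joined by an edge. Its order is the least size of a set meeting all its members. Seymour and Thomas [24] proved that the largest order is $w+1$.

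Take an algorithm with the stated property for $t$, and take $\pi$ from Theorem 2. The honest groups with $u_\pi(C)<1/2$ are connected and intersect pairwise. No set of at most $t$ agents meets all of them. Hence $t\le w$.

Conversely, take a bramble of order $w+1$. If $|A|\le w/2$, the members avoiding $A$ all lie in one honest group $C(A)$. For two such sets $A,A'$, some member avoids $A\cup A'$, so $C(A)$ and $C(A')$ meet. Apply Theorem 1 to the family of these groups, with $\gamma<1/2$. ∎

### B. Comparison with [1] and [6]

The algorithm of [1] is exact under its convergence conditions. By Corollary 2, some agent's leakage to an eavesdropper is then at least $1-1/N$, however the decomposition is randomized.

The guarantee of [6] does not bound (2), because changing $f_j$ alone changes the honest sum. A scheme that always discloses $\sum_i\nabla f_i(z)$ at some $z\ne x^*$ has leakage 1. To see this, take $f_i=\frac m2\|x\|^2$ for all $i$ and $\tilde f_j=\frac L2\|x\|^2$. On a ring, Algorithm I with $\mathcal B=\{\{1,2\},\{2,3\},\{1,3\}\}$ has leakage at most $\gamma$ to every single curious agent.

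## VII. Conclusions

Random intersecting families describe the privacy available to exact decentralized optimization on every graph. Algorithm I approaches each of these bounds, and no algorithm improves on them.

The results concern passive adversaries with unlimited computing power. They do not limit schemes based on computational hardness or pre-shared keys. Unlike [1], our algorithm needs known bounds $L$ and $R$ and knowledge of the graph. We have not optimized its cost, or the very small exponent $c$ in Theorem 2.

## Appendix: Proof of Theorem 2

We embed many independent copies of a finite two-party problem in the digits of $x^*$. We then show that two disjoint groups are exponentially unlikely to both conceal their inputs in the same run.

### A. Hard Instances

It suffices to construct instances with $n=1$, since we can add $\frac m2(x_2^2+\dots+x_n^2)$ to every function. We may take $R=2$, since the rescaling $f(x)\mapsto(R/2)^2f(2x/R)$ preserves $\mathcal F$. Put
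$$\mu=\frac{L+m}2,\quad \sigma=\frac{L-m}{L+m},\quad K=\Big\lceil\frac{2N}\sigma\Big\rceil,\quad \Sigma=\{0,\dots,2K\},\quad q=|\Sigma|\ge11 .$$

For $0\le s\le K$, let $\bar\phi_{2s}\equiv s/K$. For $0\le s<K$, let $\bar\phi_{2s+1}$ equal $s/K$ for $x\le s/(KN)$, equal $(s+1)/K$ for $x\ge(s+1+K)/(KN)$, and be affine in between. All slopes are at most $N/(K+1)\le\sigma/2$.

For $a,b\in\Sigma$, let $g(a,b)\in[0,1]$ be the unique solution of
$$Nx=\bar\phi_a(x)+\bar\phi_b(x).$$
The function $g$ is symmetric and has two further properties.

**(G1)** Put $b(a)=0$ for even $a$ and $b(a)=2K$ for odd $a$. Then $g(a,b(a))=g(a+1,b(a))$ for $0\le a<2K$. The common value is $s/(KN)$ for $a=2s$, and $(s+1+K)/(KN)$ for $a=2s+1$.

**(G2)** Each value of $g$ is taken on at most $3q\le q^2/2$ pairs. Indeed, $b$ and $x$ determine $\bar\phi_a(x)$, and any number lies in the range of at most three of the functions $\bar\phi_a$.

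Let $\Omega$ be the set of values of $g$, and let $4\rho$ be its smallest gap. Put $D=2+1/\sigma$ and $\theta=\rho/D$. Define $\phi_a$ to equal $\bar\phi_a(y)$ on $[y-\rho,y+\rho]$ for each $y\in\Omega$, to vanish outside $(-D,D)$, and to interpolate affinely elsewhere.

Between two of these plateaus, the slope bound $\sigma/2$ at most doubles. Each of the two outer pieces has length at least $1/\sigma$ and height at most 1. So $\phi_a$ is $\sigma$-Lipschitz. Also $\phi_0=0$.

Fix $\ell\ge1$ and take $d=\binom N2\ell$ *levels*, numbered $0,\dots,d-1$. Each pair of agents owns $\ell$ levels. Agent $i$ has a label $w_{i,l}\in\Sigma$ at each level it co-owns, and $w_{i,l}=0$ at the others. Let $y_l$ be the value of $g$ at the two owners' labels. Define
$$\Phi_i(x)=\sum_{l=0}^{d-1}\ \sum_{z\in\Omega_l}\theta^l\phi_{w_{i,l}}\Big(\frac{x-z}{\theta^l}\Big),\qquad \Omega_l=\Big\{\sum_{s<l}\theta^sz_s:z_s\in\Omega\Big\},$$
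and let $f_i(0)=0$ and $f_i'(x)=\mu(x-\Phi_i(x))$.

**Lemma 4.** *These functions form an instance with $x^*=\sum_l\theta^ly_l$. Different sequences $\mathbf y=(y_l)$ give optimal solutions more than $2\theta^d$ apart.*

*Proof.* The term indexed by $(l,z)$ is supported in $I_{l,z}=z+\theta^l[-D,D]$. For $y\in\Omega$, the intervals
$$I_{l+1,z+\theta^ly}=z+\theta^l[y-\rho,y+\rho]$$
are disjoint subsets of $I_{l,z}$ on which that term is constant. Away from finitely many breakpoints, at most one term therefore has nonzero derivative. Thus $\Phi_i$ is $\sigma$-Lipschitz, and the slopes of $f_i'$ lie in $[m,L]$.

The point $x=\sum_l\theta^ly_l\in[0,2]$ lies on the plateau indexed by $y_l$ at every level. By the definition of $g$, level $l$ contributes $N\theta^ly_l$ to $\sum_i\Phi_i(x)$. Hence $\sum_if_i'(x)=0$.

Finally, different sequences give centers of disjoint intervals of half-length $D\theta^d>\theta^d$. ∎

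### B. One Level

Let $X,Y$ take finitely many values, and let $M=(M_0,\dots,M_r)$. A *protocol law* for $(X,Y,M)$ has two properties.

- The pair $(X,Y)$ is uniform on a product set and independent of $M_0$.
- In a fixed order, each $M_k$ with $k\ge1$ is an $X$-message or a $Y$-message. An $X$-message is independent of $Y$ given $(X,M_{<k})$, and a $Y$-message is defined symmetrically.

By induction, $X$ and $Y$ are independent given $M_{\le k}$, and each message changes only its sender's posterior.

Property (G1) makes $g$ a forbidden matrix in the sense of Kushilevitz [18]. The next lemma is a quantitative version of his obstruction, proved by a stopping argument as in [20], [21]. For $X,Y\in\Sigma$, call a law *$X$-private* if, given $(Y,g(X,Y),M)$, the label $X$ is uniform on $\{a:g(a,Y)=g(X,Y)\}$. Define *$Y$-private* symmetrically.

**Lemma 5.** *Let $P'$ be a protocol law with $X,Y\in\Sigma$. Suppose it is within TV distance $2\zeta$ of an $X$-private law and of a $Y$-private law. Suppose also that some function of $M$ equals $g(X,Y)$ with probability at least $1-\zeta$. Then $\zeta\ge1/(33q^2)$.*

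*Proof.* Let $\xi^k$ and $\psi^k$ be the posterior probability vectors of $X$ and $Y$ given $M_{\le k}$. Each product $\xi_a^k\psi_b^k$ is a martingale. Hence
$$\Theta_k=\sum_{a=0}^{2K-1}|\xi_a^k-\xi_{a+1}^k|\,\psi^k_{b(a)}$$
is a nonnegative submartingale.

Let $P'_{a,b}$ be the measure $P'(X=a,Y=b,M\in\cdot)$. Then
$$\mathbb E\,\Theta_r=\sum_a\|P'_{a,b(a)}-P'_{a+1,b(a)}\|_1 .$$
Under an $X$-private law, the two measures in each term are equal by (G1). No input pair occurs in two terms. Since $\|\cdot\|_1$ is twice TV, we obtain $\mathbb E\,\Theta_r\le4\zeta$.

Call a probability vector *balanced* if its largest entry is at most twice its smallest. Its entries are then at least $1/(2q)$. Both posteriors start balanced, and only one changes at a time.

Suppose $\xi^k$ is the first to become unbalanced. Its largest and smallest entries then differ by at least $1/(2q)$, while $\psi^k$ is still balanced. So $\Theta_k\ge1/(4q^2)$. By Doob's inequality, this has probability at most $16q^2\zeta$. The same bound holds for $\psi^k$.

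If both stay balanced, every input pair has final posterior probability at least $1/(4q^2)$. By (G2), any guess of $g(X,Y)$ is then wrong with conditional probability at least $1/8$. Therefore $\zeta\ge(1-32q^2\zeta)/8$, which gives $\zeta\ge1/(8+32q^2)\ge1/(33q^2)$. ∎

### C. Many Levels

We use the change-of-measure method from direct product theorems and strong converses [25], [26]. For $X,Y\in\Sigma^\ell$, put $g_l=g(X_l,Y_l)$, $\mathbf g=(g_l)_{l=1}^\ell$, and
$$\mathcal X_l=\{a:g(a,Y_l)=g_l\},\qquad \mathcal Y_l=\{b:g(X_l,b)=g_l\}.$$

**Lemma 6.** *Let $P$ be a protocol law with $X,Y\in\Sigma^\ell$. Let $Q$ be a law with $\mathrm{KL}(Q\|P)\le\Lambda$ under which $M_r=\mathbf g$. Suppose that, under $Q$,*
$$\begin{aligned}\sum_l\mathbb E\log|\mathcal X_l|-H(X\mid Y,\mathbf g,M)&\le\Lambda+\lambda,\\ \sum_l\mathbb E\log|\mathcal Y_l|-H(Y\mid X,\mathbf g,M)&\le\Lambda+\lambda.\end{aligned} \tag{7}$$
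*Then $2\Lambda+\lambda\ge\ell/(1089q^4)$.*

*Proof.* All information quantities are taken under $Q$. Write $H_k$ for entropy conditioned also on $M_{\le k}$. For an $X$-message put
$$I_k=I(M_k;Y\mid X,M_{<k}),\qquad I_{k,l}=I(M_k;Y_l\mid X_{\le l},Y_{>l},M_{<k}).$$
For a $Y$-message put
$$I_k=I(M_k;X\mid Y,M_{<k}),\qquad I_{k,l}=I(M_k;X_l\mid X_{<l},Y_{\ge l},M_{<k}).$$
Let $\Lambda_0=2\ell\log q-H_0(X,Y)$. Under $P$, each message kernel ignores the other party's input. The chain rule for KL therefore gives
$$\Lambda_0+\sum_kI_k\le\Lambda. \tag{8}$$

Let $Q^l$ be the law of the inputs $(X_l,Y_l)$ together with the transcript whose initial message is $(M_0,X_{<l},Y_{>l})$ and whose later messages are $M_1,\dots,M_r$. Define a protocol law $P^l$ as follows. Draw the initial message as in $Q^l$, and draw independent uniform inputs. Draw each later message from its $Q^l$-conditional law given the sender's input and the earlier messages. Then
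$$\mathrm{KL}(Q^l\|P^l)=2\log q-H_0(X_l,Y_l\mid X_{<l},Y_{>l})+\sum_kI_{k,l}. \tag{9}$$

To sum (9), define
$$\begin{aligned}\Psi_k&=\sum_lH_k(Y_l\mid X_{\le l},Y_{>l})-H_k(Y\mid X)\\&=\sum_lH_k(X_l\mid X_{<l},Y_{\ge l})-H_k(X\mid Y).\end{aligned}$$
The two expressions agree. Their $l$th summands differ by $H_k(X_{<l},Y_{\ge l})-H_k(X_{\le l},Y_{>l})$, and these differences sum to $H_k(Y)-H_k(X)=H_k(Y\mid X)-H_k(X\mid Y)$. Also $\Psi_k\ge0$, because $H_k(Y\mid X)=\sum_lH_k(Y_l\mid X,Y_{>l})$.

Use the first expression for an $X$-message and the second for a $Y$-message. In both cases,
$$\sum_lI_{k,l}=I_k+\Psi_{k-1}-\Psi_k .$$
Summing (9), dropping $-\Psi_r$ and substituting the first expression for $\Psi_0$ gives
$$\begin{aligned}\sum_l\mathrm{KL}(Q^l\|P^l)&\le2\ell\log q-\sum_lH_0(X_l\mid X_{<l},Y_{>l})-H_0(Y\mid X)+\sum_kI_k\\&\le2\ell\log q-H_0(X\mid Y)-H_0(Y\mid X)+\sum_kI_k\\&\le2\Lambda_0+\sum_kI_k\ \le\ 2\Lambda.\end{aligned} \tag{10}$$
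The last line uses (8) and the fact that both conditional entropies are at least $\ell\log q-\Lambda_0$.

Let $Q^{l,X}$ be obtained from $Q^l$ by redrawing $X_l$ uniformly from $\mathcal X_l$. This law is $X$-private, and
$$\mathrm{KL}(Q^l\|Q^{l,X})=\mathbb E\log|\mathcal X_l|-H(X_l\mid X_{<l},Y_{\ge l},g_l,M).$$
The entropy here is at least $H(X_l\mid X_{<l},Y,\mathbf g,M)$. By (7), these divergences sum to at most $\Lambda+\lambda$. The same holds for the analogous $Y$-private laws $Q^{l,Y}$, using the chain rule in reverse order.

Together with (10), this shows that for some $l$ the three divergences total at most $(4\Lambda+2\lambda)/\ell$. By Pinsker's inequality, $Q^l$ is within TV distance $\zeta=\sqrt{(2\Lambda+\lambda)/\ell}$ of each of $P^l$, $Q^{l,X}$ and $Q^{l,Y}$. Under $Q^l$, the $l$th entry of $M_r$ equals $g_l$. Lemma 5 applied to $P^l$ gives $\zeta\ge1/(33q^2)$. ∎

### D. Extracting the Intersecting Family

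Consider an $(\varepsilon,\eta)$-accurate algorithm. Take the largest $\ell\ge1$ with $\varepsilon\le\theta^d$, where $d=\binom N2\ell$. If there is none, the theorem is trivial for large enough $c'$. Put $\lambda=\ell/(3300q^4)$.

Draw all owners' labels independently and uniformly. Write $W_i$ for agent $i$'s labels, $W_{-i}$ for the rest, and $W$ for all of them. Let $P$ be the joint law of the labels and the run. There are finitely many instances. By Lemma 4, we can therefore fix a round at which agent 1 decodes $\mathbf y$ correctly with probability at least $1-\eta-e^{-\lambda}$. Stop the run there.

For nonempty $C\subseteq V$, let $\tau_C$ consist of the public coins and all messages between $C$ and $V\setminus C$. If $C$ is an honest group of $\mathcal A$, then $\tau_C$ is part of that adversary's view.

We use the standard rectangle property: given any initial segment of $\tau_C$, the labels and coins in $C$ are independent of those outside $C$. It follows by induction, since each message is a function of one side's variables and the earlier messages. It also holds after conditioning on any fixed subset of the labels.

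Let $\mathcal W_j$ be the set of label vectors for $j$ that give $\mathbf y$ when combined with $W_{-j}$. It is a product over levels, and $W_j$ is uniform on it given $(W_{-j},\mathbf y)$. For $j\in C$ put
$$\Gamma_{j,C}(W,\tau_C)=|\mathcal W_j|\;P(W_j\mid W_{-j},\mathbf y,\tau_C),$$
where the last factor is the posterior probability of the true value of $W_j$. Say that $j$ is *concealed in $C$* if $\Gamma_{j,C}\le e^\lambda$.

**Step 1: an agent that is not concealed leaks.** Let $C=C_j(\mathcal A)$. We claim that
$$\delta_j(\mathcal A)\ge P(\Gamma_{j,C}>e^\lambda)-e^{-\lambda}. \tag{11}$$

Obtain $\tilde W$ from $W$ by redrawing $W_j$ uniformly from $\mathcal W_j$. The pair $(W,\tilde W)$ is exchangeable. Its two instances differ only at $j$ and have the same optimal solution.

Let $P_w$ be the law of $\tau_C$ under labels $w$, and let $\mathcal D_w=\{\tau:\Gamma_{j,C}(w,\tau)>e^\lambda\}$. Then
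$$\mathbb E\,P_W(\mathcal D_W)=P(\Gamma_{j,C}>e^\lambda),\qquad \mathbb E\,P_{\tilde W}(\mathcal D_W)=\mathbb E\,P_W(\mathcal D_{\tilde W})\le e^{-\lambda}.$$
The inequality holds because at most a fraction $e^{-\lambda}$ of $\mathcal W_j$ can have posterior probability above $e^\lambda/|\mathcal W_j|$. Subtracting proves (11). For Remark 2, multiply the second expectation by $e^{\epsilon_0}$ before subtracting.

**Step 2: disjoint sets rarely both conceal an agent.** Let $C\ni i$ and $C'\ni j$ be disjoint. Let $\mathcal E$ be the event that decoding is correct, $i$ is concealed in $C$, and $j$ is concealed in $C'$. We claim that
$$P(\mathcal E)\le e^{-\lambda}. \tag{12}$$

Assume $P(\mathcal E)>0$. Put $Q=P(\cdot\mid\mathcal E)$ and $\Lambda=-\log P(\mathcal E)$, so that $\mathrm{KL}(Q\|P)=\Lambda$.

Let $X$ and $Y$ be the labels of $i$ and $j$ at the $\ell$ levels they own together. Let $M_0$ consist of all other labels and the public coins. Let $M_1,\dots,M_{r-1}$ be the messages in $\tau_C$, in order. Let $M_r$ be agent 1's guess of $\mathbf g$, regarded as a message from its side. By the rectangle property, $(X,Y,M)$ has a protocol law under $P$. Under $Q$ we have $M_r=\mathbf g$. It remains to check (7).

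Put $O=(W_{-i},\mathbf y,\tau_C)$. The chain rule for KL gives
$$\mathbb E_Q\log\frac{Q(W_i\mid O)}{P(W_i\mid O)}\le\Lambda .$$
On $\mathcal E$ we have $|\mathcal W_i|P(W_i\mid O)\le e^\lambda$. Hence
$$\mathbb E_Q\log|\mathcal W_i|-H_Q(W_i\mid O)\le\Lambda+\lambda. \tag{13}$$

Write $W_i=(X,W_i')$ and $\mathcal W_i=\big(\prod_l\mathcal X_l\big)\times\mathcal W_i'$. The variable $O$ determines $\mathcal W_i'$. Under $Q$, the pair $(O,W_i')$ determines $(Y,\mathbf g,M)$. Therefore
$$H_Q(W_i\mid O)\le\mathbb E_Q\log|\mathcal W_i'|+H_Q(X\mid Y,\mathbf g,M).$$
With (13), this gives the first inequality in (7).

For the second, put $O'=(W_{-j},\mathbf y,\tau_{C'},\tau_C)$. Since $C$ lies outside $C'$, the transcript $\tau_C$ is a function of $\tau_{C'}$ and the labels and coins outside $C'$. By the rectangle property, under $P$ it is independent of $W$ given $\tau_{C'}$ and the labels outside $C'$. This remains true after also conditioning on $(W_{-j},\mathbf y)$, which is a function of $W$. Thus
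$$P(W_j\mid O')=P(W_j\mid W_{-j},\mathbf y,\tau_{C'}).$$
The preceding argument now applies to $j$ and $O'$, and gives the second inequality in (7).

Lemma 6 yields $2\Lambda+\lambda\ge\ell/(1089q^4)\ge3\lambda$. So $\Lambda\ge\lambda$, which is (12).

**Step 3: the family.** Let $\mathcal B$ be the random family of all sets $C$ in which some member of $C$ is concealed. It contains $V$, since $\Gamma_{j,V}=1$. There are at most $N^23^N$ choices of $(i,C,j,C')$. By (12), $\mathcal B$ fails to be intersecting with probability at most $\eta+(N^23^N+1)e^{-\lambda}$. In that case replace it by $\{V\}$. Let $\pi$ be the law of the resulting family.

If no replacement occurs and $j$ is concealed in $C$, then $C\in\mathcal B$. With (11), this gives
$$u_\pi(C_j(\mathcal A))\le\delta_j(\mathcal A)+\eta+(N^23^N+2)e^{-\lambda}$$
for all $\mathcal A$ and $j\notin A$. By the choice of $\ell$,
$$\ell\ge\frac{\log(1/\varepsilon)}{\binom N2\log(1/\theta)}-1 .$$
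The numbers $q$ and $\theta$ depend only on $N$ and $\kappa$. So the last error term is at most $c'(\varepsilon/R)^c$ for suitable $c,c'>0$, which proves the first assertion.

For an exact algorithm, take $\eta=0$ and let $\varepsilon\to0$. The distributions $\pi$ lie in a finite-dimensional simplex, and any limit point proves the second assertion. ∎
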